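# Constructing Lower and Upper Bounded Delay Routing Trees Without a Given Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Lower and Upper Bounded delay routing Tree (LUBT) problem, each sink prescribes its own interval for the delay from the source. Oh, Pyo and Pedram showed how to find a minimum cost LUBT in the Manhattan plane, under the linear delay model, when the topology is given. We remove the given topology. For every fixed ε > 0 and every feasible instance, our algorithm constructs in polynomial time a tree that costs at most 1+ε times the optimum over all topologies. The tree meets every lower bound and exceeds each upper bound by a factor of at most 1+ε. Neither factor can be dropped unless P = NP. In particular, we prove that the problem is APX-hard when the bounds must be met exactly.

## Contents

1. Introduction
2. Terminology and Problem Definition
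3. Topology and the Bounds
4. Layer-Based Formulation (LBF)
5. Construction of the Tree
6. Hardness of Meeting the Bounds Exactly
7. Extension to an Unspecified Source
8. Conclusion
9. Appendix

## 1 Introduction

A signal can fail by arriving at a sink too late or too early. The permitted interval often differs from sink to sink, as it does between the stages of a pipeline. A router should therefore accept a lower and an upper delay bound for each sink, and satisfy them with as little wire as possible.

Oh, Pyo and Pedram [1] formulated this as the LUBT problem and proved that a linear program finds the cheapest tree with a given topology. For upper bounds alone, combinatorial algorithms for a given topology appear in [2] and [3]. These results do not compare the chosen topology with any other. Choosing a topology from both kinds of bounds is left as future work in [1].

With free topology the problem is NP-hard, since it contains the rectilinear Steiner tree problem [4]. Guarantees are known for special bounds:

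- Approximation schemes exist when there are no bounds [5], and for rectilinear Steiner arborescences, where every path must be a shortest path [6].
- Constant ratios exist for a single skew bound shared by all sinks [7]. The rectilinear ratios in [8] are 3 for zero skew and 9 for bounded skew.
- Shallow-light trees [9] meet any feasible upper bounds within a factor 1+ε, at cost ratio 1+2/ε. Recent work with relaxed upper bounds treats the Euclidean plane [10] and planar graphs [11].

We know of no earlier constant cost ratio for individual lower and upper bounds, even with the upper bounds relaxed.

We obtain cost ratio 1+ε against the best topology, with delays in $[l_i,(1+\varepsilon)u_i]$, in polynomial time for fixed ε (Theorem 5.2). We also show that some relaxation of the bounds is necessary for such a ratio unless P = NP (Theorem 6.2). The result does not replace [1] when a topology is prescribed, nor [8] when a skew bound must hold exactly. The degree of the polynomial is large, so the contribution is theoretical.

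Our method, the Layer-Based Formulation (LBF), sorts the wire into layers of nearly equal delay. A sink may be served by any layer that fits its bounds. The resulting problem is a relative of the Steiner tree problem over time [12]. The cutting and reconnecting of subtrees follows the idea of [9], and we optimize over Arora's randomly shifted dissection [5].

The main difficulty is that $m$ sinks need about $\log m$ layers, all of which interact. Giving each layer its own portals, as in [5], leads to $m^{O(\log\log m)}$ time. We prove that the crossings of all layers together can be described with a constant number of bits per layer, plus one position (Theorem 4.2). Adapting the resolution to the number of crossings is an idea of Kisfaludi-Bak, Nederlof and Węgrzycki [13]. What is new here is the joint description of many layers and its analysis through pairs of layers.

Sections 2 and 3 define and normalize the problem. Section 4 gives the formulation, and Section 5 turns its solutions into trees. Section 6 proves hardness, Section 7 frees the source location, and Section 8 concludes. The Appendix proves the two theorems that make the formulation solvable.

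## 2 Terminology and Problem Definition

The source $s_0$ and the sinks $s_1,\dots,s_m$, $m\ge2$, have given rational locations. Sinks may share a location. We put $s_0$ at the origin and write $|p|$ for the Manhattan distance from $s_0$ to $p$.

A *routing tree* is a tree rooted at $s_0$ that contains the sinks and any number of Steiner points. Each edge has a length that is at least the Manhattan distance between its ends. Thus, as in [1], edges may be elongated, and wires may cross or overlap. The *cost* is the sum of the edge lengths. The *delay* of a point is the length of its path from $s_0$.

**Definition 2.1 (LUBT with free topology).** *Given bounds $0\le l_i\le u_i\le\infty$, with each $l_i$ finite, find a routing tree of minimum cost such that*

$$l_i\le delay(s_i)\le u_i,\qquad i=1,\dots,m.$$

The minimum cost is denoted by OPT. In Sections 3–5 we assume that $1/\varepsilon$ is an integer and at least 100. All constants hidden by $O(\cdot)$ are absolute.

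## 3 Topology and the Bounds

Let $\lambda_i=\max(l_i,|s_i|)$ and $\Lambda=\max_i\lambda_i$.

**Lemma 3.1.** *An instance is feasible if and only if $\lambda_i\le u_i$ for all $i$. In that case $\Lambda\le \mathrm{OPT}\le m\Lambda$.*

**Proof.** In a feasible tree, the delay of $s_i$ is at least $\lambda_i$ and at most the cost. Conversely, join each $s_i$ to $s_0$ by an edge of length $\lambda_i$. □

Assume feasibility and $\Lambda>0$. By trying $O(\log m)$ values, we may suppose that we know a number $Z$ with $\mathrm{OPT}\le Z\le2\,\mathrm{OPT}$. Rescale the instance so that $Z=m^2/\varepsilon^{20}$, and put

$$\theta=\varepsilon^7Z/m,\qquad \tau=\varepsilon^6Z,\qquad J=8/\varepsilon^7,\qquad \Delta=\varepsilon\tau/J .$$

Each sink with $\lambda_i\le\theta$ receives its own edge of length $\lambda_i$ from the source. These edges cost at most $\varepsilon Z$ in total, and we set those sinks aside. For each remaining sink, let $p_i$ be an integer point nearest to $s_i$.

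A *unit tree* is a tree on integer points, rooted at $s_0$, in which every edge has length 1 and every node has at most two children. An edge either joins adjacent grid points or is a *pause*, with both ends at one location.

**Lemma 3.2.** *There is a unit tree with at most $\mathrm{OPT}+6m$ edges that has, for each remaining sink, a leaf at $p_i$ with delay in $[\lambda_i,(1+\varepsilon)u_i]$.*

**Proof.** Take an optimal tree. Using edges of length zero, make the remaining sinks leaves and give every point at most two children. Delete useless branches and suppress non-root points with one child. At most $2m$ edges are left.

Move every point to a nearest integer point, and replace each length $e$ by $\lceil e\rceil+2$. The cost and each delay increase by between 0 and $6m$, and $6m\le\varepsilon\theta\le\varepsilon u_i$. Finally, subdivide the edges into grid steps and pauses. □

We shall twice *cut* a tree into pieces according to thresholds at its nodes. Working upward, a node collects the edges to its children and all edges those children pass up. If the collection reaches the node's threshold, it becomes a *piece* rooted there. Otherwise it is passed up. Whatever remains at the root is a last piece.

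## 4 Layer-Based Formulation (LBF)

### 4.1 Layers and Links

Early parts of the tree will be fed from a fixed set of hubs. Late parts form a bounded number of spans, whose ends we guess.

**Hubs.** For each $k\ge0$ such that $t_k=(\theta/4)(1+\varepsilon)^k\le2\tau$, there is a *hub layer* with time $t_k$. Its *roots*, called hubs, are the points $p$ with $|p|\le(1+6\varepsilon)t_k$ whose coordinates are multiples of $\lceil\varepsilon^2t_k\rceil$. The layer has $O(\varepsilon^{-4})$ hubs. Rounding coordinates toward zero shows that

$$\text{every }p\text{ with }|p|\le(1+6\varepsilon)t_k\text{ is within }4\varepsilon^2t_k\text{ of a hub of this layer.}\tag{1}$$

**Spans.** A *plan* is a list of at most $J$ *spans* $(\alpha_j,\omega_j,T_j,a_j)$. Here $\alpha_j$ and $\omega_j$ are integer points of $[-2Z,2Z]^2$, the start and the end. The integers $T_j$ and $a_j$ are the start time and the trunk length. We require

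$$\tau\le T_j\le2Z,\qquad |\alpha_j|\le T_j,\qquad 0\le a_j\le3\varepsilon\tau .$$

If $T_j>2\tau$, span $j$ must have a *predecessor* $j'$ with $a_{j'}>0$, $\omega_{j'}=\alpha_j$ and $T_{j'}+a_{j'}=T_j$. There are $Z^{O(J)}$ plans.

Each span has a *main layer*, with time $T_j$, and a *trunk layer*. Both have the single root $\alpha_j$. The total number of layers is

$$K=O(\varepsilon^{-1}\log(m/\varepsilon)+\varepsilon^{-7}).$$

**Links.** Let $N/2$ be the least power of two greater than $4Z$. For integers $0\le\xi,\eta<N/2$, called the *shift*, take the $N\times N$ block of grid points with lower left corner $(-2Z-\xi,-2Z-\eta)$. Quarter it recursively down to single points.

When a square is quartered, the common side of two adjacent quarters is a *fence*. A fence of length $L$ is crossed by $L$ grid edges, and every grid edge of the block crosses exactly one fence. Halving a fence $d$ times gives its intervals of *depth* $d$.

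A *link* is such an interval. A link of length $L$ *touches* the $2L$ ends of the edges crossing it, and connects them all. Its *price* is $2L-1$, the size of a spanning tree of these points in the grid. A link of length 1 is an ordinary grid edge.

A *layout* chooses one depth for each fence, and for each layer a set of links of the chosen depths.

### 4.2 Steiner Constraints

- **(S1)** Every point touched by a layer is connected to a root of that layer through links of that layer.
- **(S2)** Every link of a trunk layer also belongs to the corresponding main layer.
- **(S3)** Every trunk link carries an even subset of the points it touches. For span $j$, the symmetric difference of these subsets is $\{\alpha_j\}\,\triangle\,\{\omega_j\}$.

Constraint (S3) will let us traverse a trunk as a single walk. This matters because lower bounds depend on the actual length of the path through a span.

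### 4.3 Delay Constraints

Sink $i$ *accepts* time $t$ if

$$\lambda_i\le(1+5\varepsilon)t\quad\text{and}\quad t\le(1+\varepsilon)u_i .$$

Let $P_j$ be the total charge of the trunk links of span $j$. A link of length 1 with a nonempty subset is charged 1, and every other link is charged twice its price. Let $Q_j$ be the total price of the main links of span $j$ that are not in its trunk.

- **(D1)** For each sink $i$, some hub or main layer whose time $i$ accepts either touches $p_i$ or has a root at $p_i$.
- **(D2)** $P_j\le a_j+\Delta$ and $Q_j\le4\varepsilon\tau$ for every span.

### 4.4 Summary of the Formulation

For a given plan and shift, the LBF is

$$\text{Min}\quad(\text{total price of the hub layers})+\sum_j(a_j+Q_j)$$

over layouts that satisfy (S1)–(S3), (D1) and (D2). We call this objective the *value* of the layout.

**Lemma 4.1.** *Some plan has a feasible layout of value at most $(1+4\varepsilon)(\mathrm{OPT}+6m)$. This layout has $P_j\le a_j$ and $Q_j\le3\varepsilon\tau$ for all $j$. It consists of at most $3Z$ links, all of length 1 and inside $[-2Z,2Z]^2$.*

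**Proof.** Cut the tree of Lemma 3.2, using threshold $w(t)=\varepsilon\min(t,\tau)$ at a node of delay $t$. A piece rooted at delay $t$ has at most $2(w(t+1)+1)\le2w(t)+4$ edges.

If $t<\theta/2$, all delays in the piece are below $\theta$. It then contains no sink, and we discard it. Every other piece has between $w(t)$ and $3w(t)$ edges. Call it *early* if $t<\tau$ and *late* otherwise.

*Early pieces.* Choose $k$ with $t_k\le t<(1+\varepsilon)t_k$. Put the grid edges of the piece in hub layer $k$, together with a shortest path from its root to a hub. By (1), this path has length at most $4\varepsilon^2t_k$, which is at most $4\varepsilon$ times the size of the piece. The sinks of the piece have delays in $[t_k,(1+5\varepsilon)t_k]$, so they accept $t_k$.

*Late pieces.* There are at most $2Z/(\varepsilon\tau)=2/\varepsilon^7$ of them. Mark their roots. Below these roots, also mark each node that has a late root in both of its child subtrees. This gives at most $4/\varepsilon^7$ marks.

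For each marked node $v$ and each edge from $v$ to a child, take that edge and everything below it, stopping at marked nodes. These parts partition the late edges, and there are at most $J$ of them. Each lies in one piece and so has at most $3\varepsilon\tau$ edges. Each contains at most one mark besides $v$, since two would have a marked branching point between them and $v$.

Each part defines a span. Its start $\alpha_j$ and time $T_j$ are the location and delay of $v$. Its trunk is the path from $v$ to the other mark, of length $a_j$ and ending at $\omega_j$. If there is no other mark, the trunk is empty and $\omega_j=\alpha_j$.

A mark without a marked proper ancestor is a leaf of a piece rooted before time $\tau$, so its delay is at most $2\tau$. Every other mark ends a nonempty trunk. Hence the spans form a plan.

Put the grid edges of the part in the main layer and those of its trunk in the trunk layer. A trunk edge carries both of its ends if the trunk traverses it an odd number of times, and the empty set otherwise. Then (S1)–(S3) hold and $P_j\le a_j$. Moreover, $a_j+Q_j$ is at most the size of the part. Its sinks have delays in $[T_j,(1+3\varepsilon)T_j]$, so they accept $T_j$.

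Summing over pieces gives the value bound. Each late edge is used in at most two layers, which gives the bound on the number of links. □

### 4.5 Reduction of the Search Space

The *pattern* of a fence consists of its depth $d$ and the set of pairs (layer, link) on it. Given a parameter $B\ge K$, call a pattern *light* if $d=0$, or if all but at most $B/d$ of its pairs use one common interval. A layout is light if all its patterns are light.

To *coarsen* a layout of grid edges, we choose a depth for each fence and replace each edge by the interval of that depth which it crosses. Duplicates within a layer are merged. The *excess* is the total length, over all layers, of the resulting links that are longer than 1.

**Theorem 4.2.** *For $0<\delta<1$ there is a value $B=O(K/\delta^2)$, $B\ge K$, with the following property. Given any $K$ sets of grid edges in $[-2Z,2Z]^2$, of total size $X$, some shift admits a light coarsening of excess at most $\delta X$.*

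**Theorem 4.3.** *For a given plan and shift, a feasible light layout of minimum value can be found, or shown not to exist, in time $2^{O(B)}Z^{O(J)}$.*

Both theorems are proved in the Appendix. From now on, $\delta=\Delta/(12Z)=\varepsilon^{14}/96$.

**Lemma 4.4.** *Some plan and shift have a feasible light layout of value at most $(1+O(\varepsilon))\mathrm{OPT}$.*

**Proof.** Coarsen the layout of Lemma 4.1 by Theorem 4.2. The excess is at most $\Delta/4$. Give each new trunk link the symmetric difference of the subsets of the edges it replaces. This preserves (S1)–(S3) and (D1).

A new main link outside the trunk replaces at least one main edge outside the trunk. A link of length $L>1$ has price and charge at most $4L$. Therefore the value, each $P_j$ and each $Q_j$ increase by at most $\Delta\le\varepsilon\tau$. In particular, (D2) holds. □

## 5 Construction of the Tree

**Lemma 5.1.** *From a feasible layout of value $y$ we can construct, in time polynomial in $Z$ and the input length, a routing tree of cost $(1+O(\varepsilon))y+O(\varepsilon Z)$ with*

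$$l_i\le delay(s_i)\le(1+O(\varepsilon))u_i\qquad\text{for all }i.$$

**Proof.** Assign each sink to a layer given by (D1). Replace each link by a grid spanning tree of the points it touches.

*Hubs.* Join each hub of layer $k$ to the source by an edge of length $(1+6\varepsilon)t_k$. These edges cost $O(\varepsilon^{-4}\sum_kt_k)=O(\varepsilon^{-5}\tau)=O(\varepsilon Z)$.

*Hub layers.* In each component of layer $k$, take a spanning tree rooted at a hub. Cut it with the constant threshold $\varepsilon t_k$. Grid degrees are at most 4, so each piece has at most $5\varepsilon t_k$ edges. Assign each sink of the layer to a piece containing its point, or directly to a hub at that point. The last piece of each tree stays attached to its hub.

Every other piece has at least $\varepsilon t_k$ edges. Delete it if it has no assigned sink. Otherwise choose one such sink $i$. Since $|p_i|\le\lambda_i+1\le(1+6\varepsilon)t_k$, statement (1) lets us feed the piece at $p_i$ from a hub, using length at most $4\varepsilon^2t_k$.

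The cost of the layer grows by a factor of at most $1+4\varepsilon$. All its sinks are reached at delays in $[t_k,(1+O(\varepsilon))t_k]$.

*Trunks.* In the spanning tree of a trunk link, give each edge multiplicity 1 or 2 so that the points of odd degree are exactly the link's subset. To do this, use multiplicity 1 precisely when deleting the edge splits the subset into two odd parts.

By (S1) and (S3), the resulting multigraph has an Euler walk from $\alpha_j$ to $\omega_j$. Its length is at most $P_j$. Use this walk as a path of Steiner points, and elongate its end so that its length is exactly $a_j+\Delta$. The other main links contain a forest, of length at most $Q_j$, that attaches all remaining points of the main layer to this path.

*Feeding the spans.* If $T_j\le2\tau$, choose $k$ with $t_k\le T_j<(1+\varepsilon)t_k$ and feed $\alpha_j$ from a hub of layer $k$ by (1). The signal arrives at a delay in $[T_j,T_j+14\varepsilon\tau]$. These wires cost $O(J\varepsilon^2\tau)=O(\varepsilon Z)$ in total.

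If $T_j>2\tau$, attach $\alpha_j$ to the end of its predecessor's trunk. Start times increase strictly along a chain of predecessors, and each step adds exactly $\Delta$ to the error. Since $J\Delta=\varepsilon\tau$, every span starts at a delay in $[T_j,T_j+15\varepsilon\tau]$. By (D2) and $T_j\ge\tau$, its sinks are reached at delays in $[T_j,(1+O(\varepsilon))T_j]$.

*Sinks.* Attach $s_i$ to $p_i$ by an edge of length 1. Its delay now lies in $[t,(1+O(\varepsilon))t]$ for a time $t$ that it accepts. Multiply every edge length by $1+5\varepsilon$. The delay becomes at least $\lambda_i\ge l_i$ and remains at most $(1+O(\varepsilon))u_i$.

Finally, restore the sinks set aside in Section 3. Adding the costs proves the lemma. □

**Theorem 5.2 (Main theorem).** *For every $0<\varepsilon\le1/2$, there is a deterministic algorithm with the following guarantee. Given a feasible LUBT instance in the Manhattan plane under the linear delay model, it constructs a routing tree with*

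$$cost\le(1+\varepsilon)\,\mathrm{OPT},\qquad l_i\le delay(s_i)\le(1+\varepsilon)u_i\quad(i=1,\dots,m),$$

*where OPT is the minimum over all topologies under the original bounds. The running time is $m^{(1/\varepsilon)^{O(1)}}$ times a polynomial in the input length.*

**Proof.** Try every value of $Z$, every plan and every shift. For each choice, apply Theorem 4.3 and Lemma 5.1, and return the cheapest tree found.

The delay guarantee of Lemma 5.1 holds for every choice. For the correct $Z$, Lemma 4.4 shows that some choice has cost $(1+O(\varepsilon))\mathrm{OPT}$. The time bound follows from $B=\varepsilon^{-O(1)}\log m$ and $J=O(\varepsilon^{-7})$. Running the algorithm with a sufficiently small constant multiple of ε gives the stated factors. □

## 6 Hardness of Meeting the Bounds Exactly

The factor on the cost cannot be 1 unless P = NP, even with $l_i=0$ and $u_i=\infty$ [4]. We now show that the factor on the upper bounds is also needed.

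Draw each edge of a routing tree as an L-shaped route, followed by a pause for its elongation. Every point of the drawing then has a delay. Length in a region is counted with multiplicity.

**Lemma 6.1.** *Let an axis-parallel segment carry sinks at spacing $\gamma$, including its ends. Let $R$ be the open rectangle of the same length and of half-width $\rho$ around it. Suppose that a part $F$ of the drawing joins each of these sinks to a point outside $R$. If $V$ is the length of $F\cap R$ perpendicular to the segment, then the projection of $F\cap R$ misses at most $\gamma(1+V/\rho)$ of the segment's length.*

**Proof.** In each open interval between consecutive sinks that contains a missed point, choose one such point. Between two consecutive chosen points there is a sink. Inside $R$, its path cannot cross the perpendicular through either point. It therefore leaves through a long side, using perpendicular length at least $\rho$ between those points. Hence at most $1+V/\rho$ points were chosen. □

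**Theorem 6.2.** *There is a constant $\varepsilon_0>0$ such that the following holds for every $\kappa>0$, unless P = NP. No polynomial time algorithm finds, for every feasible instance, a tree of cost at most $(1+\varepsilon_0)\mathrm{OPT}$ with*

$$l_i\le delay(s_i)\le(1+m^{-\kappa})u_i\qquad\text{for all }i.$$

*In particular, LUBT with free topology and exact bounds is APX-hard.*

**Proof.** For some $c>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within a factor $1+c$ [14]. Take a cubic graph on vertices $1,\dots,n$, with $n$ large. It has $3n/2$ edges, so its minimum cover size $\nu$ is at least $n/2$.

*The instance.* Put

$$q=2n+1,\qquad M=n^2,\qquad \rho=1/(10n^2),\qquad \gamma=\rho/10.$$

For $1\le j\le q$, *slot* $j$ is the delay interval $[20Mj,\,20Mj+10M]$. Slot $2v$ represents vertex $v$. A sink of *type* $[j,j']$ has lower bound $20Mj$ and upper bound $20Mj'+10M$.

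The *cells* are the $M^2$ translates of $[-1,3]\times[-2,2]$ by $(4a,4b)$, for $0\le a,b<M$. The source is at $(0,-2)$. In its own coordinates, each cell contains the following sinks.

- The *rail* $\{0\}\times[-2,2]$ carries sinks of type $[j,j]$ at spacing $\gamma$, for every $j$.
- The point $(1,0)$ carries a sink of type $[j,j]$ for every odd $j$.
- For the $i$th graph edge $\{v,v'\}$, with $v<v'$, the *track* $[1,2]\times\{2\rho i\}$ carries sinks at spacing $\gamma$ of each of the types $[2v-1,2v]$, $[2v,2v']$ and $[2v',2v'+1]$.

Duplicate sinks until $m^{-\kappa}\le1/(6q)$. The instance has polynomial size.

*From a cover to a tree.* Let $A$ be a minimum cover. One wire pauses at the source until time $20Mq$. At the start of each slot, a branch leaves it, runs along the bottom of the array, and continues up every column of rails.

In each odd slot, and in each slot $2v$ with $v\in A$, add a wire from $(0,0)$ to $(1,0)$ in every cell. Serve the track of $\{v,v'\}$ by two wires from $(1,0)$. Use slots $2v$ and $2v'+1$ if $v\in A$, and slots $2v-1$ and $2v'$ otherwise.

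Paths within a slot have length at most $8M+3\le10M$, so all bounds hold. Each cell costs at most $4q+(n+1)+\nu+3n+1$. The other wires cost $O(Mq)$. Thus

$$\mathrm{OPT}\le M^2(12n+\nu+O(1)).\tag{2}$$

*From a tree to a cover.* Consider a tree of cost $zM^2$, with $z\le20n$, that satisfies the relaxed bounds. No upper bound is exceeded by more than $5M$.

For each $j<q$, choose a time $c_j$ in $(20Mj+15M,\,20Mj+20M)$. Choose it different from all node delays, and so that as few points of the tree as possible have that delay. The number of points of delay $t$, integrated over $t$, is the cost. Hence the chosen times give at most $zM^2/(5M)\le4nM$ *cut points* in total.

These times divide the tree into parts $F_1,\dots,F_q$. A sink of type $[j,j']$ lies in $F_j\cup\dots\cup F_{j'}$.

Only $O(nM)=O(M^2/n)$ cells contain a cut point or the source. Among the other cells, choose one whose interior contains length at most $z+O(1)$. In this cell, every point of $F_j$ is joined within $F_j$ to the outside of the cell.

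Call slot $j$ *present* if $F_j$ meets the rectangle $W=[1,2]\times[0,1/2]$. All odd slots are present. Let $A$ consist of the vertices whose slots are present. We bound the length in three disjoint regions.

1. **The rail.** Apply Lemma 6.1 to each $F_j$. Its parallel and perpendicular lengths in the rail's rectangle sum to at least $(4-\gamma-V/10)+V\ge4-\gamma$.

2. **The surroundings of $W$.** Each present slot uses length at least $1-\rho$ among the points whose distance from $W$ lies in $(0,1-\rho)$.

3. **The tracks.** Their rectangles are disjoint and lie in $W$. Fix the track of $\{v,v'\}$, and let $V$ be the total vertical length in its rectangle. Apply Lemma 6.1 to each of its three types. Outside a set of length $3\gamma+0.3V$, every position is covered by the projections of present slots that together meet all three types. This takes $h$ or more slots, where $h=2$ if $A$ covers the edge and $h=3$ otherwise. The length in the rectangle is therefore at least $h(1-3\gamma-0.3V)+V\ge h-9\gamma$.

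If $A$ leaves $f$ edges uncovered, the sum of these bounds is

$$4q+(n+1+|A|)+(3n+f)-O(1).$$

Adding one end of each uncovered edge to $A$ gives, in polynomial time, a cover of size at most $z-12n+O(1)$.

By (2) and $n\le2\nu$, a tree of cost at most $(1+\varepsilon_0)\mathrm{OPT}$ therefore gives a cover of size $(1+25\varepsilon_0)\nu+O(1)$. For $\varepsilon_0=\min(c,1)/50$ and large $n$, this is at most $(1+c)\nu$. □

## 7 Extension to an Unspecified Source

The formulation in [1] also allows the source location to be chosen.

**Corollary 7.1.** *Theorem 5.2 remains true when the source location is free and OPT is minimized over it as well.*

**Proof.** Let $\Lambda'$ be the maximum of the lower bounds and the diameter of the sinks, so $\Lambda'\le\mathrm{OPT}$. The case $\Lambda'=0$ is trivial. Projecting all points onto the bounding box of the sinks increases no distance, so some optimal source $s^*$ lies in that box.

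Cover the box by $O(m^2/\varepsilon^4)$ squares of Manhattan diameter $\varepsilon^2\Lambda'/m$. In each square, find a point within distance $u_i$ of every $s_i$, if one exists. This is a linear program in two variables. Let $s'$ be the point found in a square containing $s^*$.

Join $s'$ to $s^*$ and follow the optimal tree. Each sink with $u_i\ge\varepsilon\Lambda'/m$ is delayed by at most a further $\varepsilon u_i$. Wire the other sinks directly from $s'$, at total cost at most $\varepsilon\Lambda'$. The instance with source $s'$ and upper bounds $(1+\varepsilon)u_i$ thus has optimum at most $(1+2\varepsilon)\mathrm{OPT}$.

Apply Theorem 5.2 with these upper bounds at every point found, keep the cheapest tree, and adjust ε. □

## 8 Conclusion

Under the linear delay model, the topology of a LUBT can be chosen in polynomial time with an arbitrarily small fixed loss in cost and in the upper bounds. Unless P = NP, neither loss can be removed. The linear program of [1] can afterwards be run on the resulting topology, with the relaxed bounds, to optimize its embedding.

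We leave open whether a constant cost ratio is possible with exact bounds, and whether the scheme extends to the Elmore delay model.

## 9 Appendix

### 9.1 Crossings of a Single Line

Let $d_0\ge3$ be an integer, to be chosen below, and put $B=Kd_02^{d_0}$. Every pattern of depth $d\le d_0$ is light, because it has at most $K2^d$ pairs.

Consider a line with $N$ crossing positions, recursively halved into *dyadic intervals*. Let $X_k$ be the set of positions used by layer $k$.

Treat each dyadic interval $v$ as a possible fence, and coarsen it at the greatest depth $d_v$ that gives a light pattern. Write $|v|$ for its length and $ex(v)$ for the resulting excess.

**Lemma 9.1.**

$$\sum_v\frac{ex(v)}{|v|}=O(d_0^3\,2^{-d_0})\sum_k|X_k| .$$

**Proof.** For a dyadic interval $w$ of length at least 2, define

$$\mu_w=\frac1K\,\#\{(k,k'):X_k\cup X_{k'}\text{ meets both halves of }w\}.$$

The pairs are ordered, and $k=k'$ is allowed. A set of $r$ positions meets both halves of exactly $(r-1)^+$ dyadic intervals, where $x^+=\max(x,0)$. Hence

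$$\sum_w\mu_w\le\frac1K\sum_{k,k'}(|X_k|+|X_{k'}|)=2\sum_k|X_k|.\tag{3}$$

Fix $v$ with $ex(v)>0$, and put $D=d_v+1$. Then $D>d_0$, depth $D$ exists in $v$, and its pattern is not light.

Let $\mathcal I_k$ be the set of depth-$D$ intervals of $v$ that meet $X_k$. Put $Y=\sum_k|\mathcal I_k|$, and let $K_v$ be the number of nonempty sets $\mathcal I_k$. Coarsening cannot increase the number of pairs, so

$$ex(v)/|v|\le2^{1-D}Y.\tag{4}$$

For a depth-$D$ interval $I$, let $Y_I$ count the pairs that do not use $I$. Since the pattern is not light, $Y_I>B/D\ge K/D$. Also $Y\le Y_I+K_v\le Y_I+K$. Therefore

$$Y>K/D,\qquad Y_I\ge Y-K_v,\qquad Y_I\ge Y/(D+1).\tag{5}$$

Let $\mu(v)$ be the sum of $\mu_w$ over the subintervals $w$ of $v$ at depths $0,\dots,D-1$. Counting branching intervals again gives

$$K\mu(v)=\sum_{k'}\sum_k\bigl(|\mathcal I_k\cup\mathcal I_{k'}|-1\bigr)^+.$$

If $\mathcal I_{k'}$ is empty, the inner sum equals $Y-K_v$. If it contains an interval $I$, the inner sum is at least $\sum_k|\mathcal I_k\setminus\{I\}|=Y_I$. There are two cases.

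- If $K_v\le Y/2$, every inner sum is at least $Y/2$ by (5). Thus $\mu(v)\ge Y/2$.
- If $K_v>Y/2$, then $K_v>K/(2D)$ by (5). The nonempty sets $\mathcal I_{k'}$ alone give $\mu(v)\ge Y/(2D(D+1))$.

In both cases $Y\le4D^2\mu(v)$. With $g(D)=D^22^{-D}$, inequality (4) yields

$$ex(v)/|v|\le8\,g(D)\,\mu(v).$$

Sum this over $v$. An interval $w$ contributes to the term of its ancestor $j$ levels above only if that ancestor has $D>\max(j,d_0)$. Since $g$ decreases for $D\ge3$, the total coefficient of $\mu_w$ is at most

$$8\sum_{j\ge0}g\bigl(\max(j,d_0)+1\bigr)=O(d_0^3\,2^{-d_0}).$$

Together with (3), this proves the lemma. □

### 9.2 Proof of Theorem 4.2

Choose the shift uniformly at random, and give each fence its greatest light depth.

Fix a vertical line between two grid columns of $[-2Z,2Z]^2$, and condition on $\eta$. This fixes the dyadic intervals along the line. Its fences all have the same length $L$, namely the largest power of two dividing the number of block columns to its left.

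As $\xi$ varies, that number runs through $N/2$ consecutive integers. Each value of $L$ therefore has probability at most $1/L$. The expected excess on the line is at most $\sum_v ex(v)/|v|$.

The same argument applies to horizontal lines, and each edge crosses exactly one line. By Lemma 9.1, the expected total excess is $O(d_0^3\,2^{-d_0})X$. Take the least $d_0\ge3$ for which this bound is at most $\delta X$. Then $d_02^{d_0}=O(\delta^{-2})$, and some shift has excess at most $\delta X$. □

### 9.3 Proof of Theorem 4.3

**Counting light patterns.** A light pattern has at most $K+B$ pairs. At depth $d\ge1$, there are at most $N$ choices for its common interval and $2^K$ choices for the layers using that interval. The number of choices for the other pairs is at most

$$\sum_{r\le B/d}\binom{K2^d}{r}\le2^B\,(1+2^{-d})^{K2^d}\le2^Be^K .$$

The first inequality follows by weighting the $r$th term by $2^{B-dr}\ge1$. Thus a fence has $N^{O(1)}2^{O(B)}$ light patterns.

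**Views and ports.** Each side of a square of the dissection lies in a fence or on the outer border. Its *view* is the restriction of the fence's pattern to that side. If the links are longer than the side, they are trimmed to it and the view has depth 0. Views on the outer border are empty.

A view determines the views on its two halves. If it is light, so are they, since reducing $d$ only increases $B/d$.

A pair in a view is a *port*. It connects the consecutive points of the square that lie along its interval. A square has at most $4(K+B)$ ports.**Partial layouts.** A partial layout of a square $S$ consists of light views on its sides, light patterns on its inner fences, and subsets for its trunk links and trunk ports. Subsets of links must be even, while subsets of ports may have either parity. We require that:

- each component formed by the links and ports of a layer contains a root or a port;
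- (S2) holds on the inner fences;
- the parity prescribed by (S3) holds at every point of $S$;
- (D1) holds for the sinks in $S$, with ports also counted as touching points.

Its *signature* records:

1. the four views;
2. for each layer, the partition of its ports into components, and which components contain a root;
3. the parity of the subset of each trunk port;
4. the contributions of the inner fences to each $P_j$ and $Q_j$.

We discard partial layouts that already violate (D2). For each signature, we retain one of least hub-layer price on its inner fences.

**Counting signatures.** The components of one layer are disjoint connected sets of grid points. By planarity, two of them cannot alternate around the boundary of $S$. The partition of the layer's $r$ ports is therefore noncrossing, and there are at most $4^r$ such partitions.

Over all layers, items 2 and 3 have $2^{O(B)}$ possibilities. Item 4 has $Z^{O(J)}$ possibilities. Since $N=O(Z)$, there are $2^{O(B)}Z^{O(J)}$ signatures.

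**The recursion.** For a single point, enumerate the views and parity bits and check the requirements directly.

For a larger square, enumerate its four outer views and one signature for each quarter. The outer views must restrict to those of the quarters. The two views on each of the four new fences must agree and satisfy (S2).

Join the two ports of each new link, and join the two halves of each outer port of depth 0. For a new trunk link, the two port parities must agree. For a joined outer trunk port, they are added modulo 2. Reject the combination if a component loses all its ports and contains no root.

Add the prices and charges of the new links. The parity bit determines whether a trunk link of length 1 is charged 1 or 2.

These steps use only the signatures of the quarters. Every partial layout of the square arises in this way, and replacing a quarter by one with the same signature preserves all requirements. By induction, the retained partial layouts are optimal.

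For the whole block there are no ports, so the partial layouts are exactly the feasible light layouts. The hub-layer price and the recorded $Q_j$ determine the value. There are $O(N^2)$ squares, and each takes time polynomial in the number of signatures. This proves the theorem. □
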